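\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat*{\section}{\centering}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{HOW MUCH ASYMMETRY CAN THE\\ GQARCH-IT\^{O} MODEL CARRY?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The GQARCH-It\^o model creates volatility asymmetry by adding $\alpha$ times the intraday return to the instantaneous variance. This term can be negative, so the model need not exist. We determine its exact existence and stationarity region. A solution exists if and only if $(1-\gamma)\alpha^2\le4\beta\omega$. This is weaker than the discrete-time constraint by the factor $1/(1-\gamma)$, which is enough for leverage to survive in the diffusion limit. There is a stationary solution if and only if, in addition, the persistence $\gamma$ lies below a critical curve $\gamma_c(\beta)$. The curve is not monotone in the ARCH coefficient $\beta$. It stays above $1/8$ and equals $1/4-\pi^2/(8\beta)+O(\beta^{-2})$. Thus increasing $\beta$ can destroy stationarity and then restore it, and stationary models with arbitrarily large $|\alpha|$ exist exactly when $\gamma<1/4$. Every stationary solution is geometrically mixing and has Pareto tails, which are the same for gains and losses.

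\medskip
\noindent\textbf{MOS subject classification:} 62M10, 60H10, 60J05

\section{INTRODUCTION}

Volatility is usually described by GARCH recursions at the daily scale and by It\^o processes within the day. Kim and Wang (2016) joined the two descriptions in the GARCH-It\^o model. Yuan, Zhou, Xu, Sun and Cui (2021) made that model asymmetric by adding the linear term of the GQARCH model of Sentana (1995). The result is the GQARCH-It\^o model, and the coefficient $\alpha$ of the linear term is its one new parameter.

Which values can $\alpha$ take? Yuan et al.\ (2021) require only that it lie between two known constants, and they take existence, stationarity and ergodicity as given. In discrete time, positivity of the variance forces $\alpha^2\le4\beta\omega$. A continuous-time variance must be nonnegative at every instant, so one might expect a stronger restriction.

Earlier work on related models gives sufficient conditions. Kim and Shin (2022, Remark 1) keep an asymmetric realized GARCH-It\^o variance positive by completing a square. For path-dependent volatility models, Guyon and Lekeufack (2023) use the sign of the drift at zero, an idea that we also use. Further positivity criteria for those models are due to Nutz and Riveros Valdevenito (2023) and Guyon, Jeannin and Jourdain (2026). As for stationarity, Kim and Wang (2016) and Yuan et al.\ (2019) work under a finite-variance condition and list stationarity and ergodicity among their assumptions. To our knowledge, the strict stationarity region has not been found even for $\alpha=0$. For discrete GARCH(1,1), it was found by Nelson (1990a), and the tails are described by Mikosch and St\u aric\u a (2000). Frederiksen and Vilandt (2026) give a Lyapunov condition for a discrete asymmetric model that is not a linear recursion.

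We obtain necessary and sufficient conditions, and they differ from the discrete ones in two ways. First, continuous time allows \emph{more} asymmetry. The price slows down as its variance approaches zero, so it cannot make the move that would turn the variance negative. Second, for $\gamma\le1/8$ no value of $\beta$ destroys stationarity, while for $\gamma$ slightly below $1/4$ stationarity is lost and then regained as $\beta$ grows. Heteroskedastic noise is known to be able to stabilize the level of a process (Conley et al., 1997; Borkovec and Kl\"uppelberg, 2001). Here the ARCH feedback stabilizes the variance recursion itself.

The second finding uses the identities of Bougerol (1983) and Dufresne (1990) for exponential functionals of Brownian motion. The main new step, Lemma \ref{l:kernel}, identifies the average share of each intraday instant in the closing variance with an autocovariance of a reversible diffusion.

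Section 2 treats existence and Section 3 treats stationarity. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

\section{EXISTENCE OF THE GQARCH-IT\^{O} MODEL}

Throughout, $\omega>0$, $\beta>0$, $0<\gamma<1$ and $\alpha\in\mathbb R$. We put $q=\alpha^2/(4\beta)$, so that $-q$ is the minimum of $\beta z^2+\alpha z$.

\subsection{The constraints at discrete time}

The Gaussian GQARCH(1,1) model is
\[
\xi_n=\sqrt{h_n}\,\varepsilon_n,\qquad h_{n+1}=\omega+\gamma h_n+\beta\xi_n^2+\alpha\xi_n,
\]
with i.i.d.\ standard normal $\varepsilon_n$. Sentana's positivity constraint is
\begin{equation}\label{sentana}
\alpha^2\le4\beta\omega .
\end{equation}
If it fails, a run of returns near $-\alpha/(2\beta)$ makes $h_n$ negative. For $\alpha=0$, Nelson's stationarity condition is $E\log(\gamma+\beta\varepsilon_1^2)<0$. It is monotone in $\beta$, and it fails for every $\gamma$ once $\beta\ge3.57$.

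\subsection{The constraint at continuous time}

\begin{definition}[Yuan et al., 2021]
Let $B$ be an $(\cF_t)$-Brownian motion. A \emph{solution} of the GQARCH-It\^o model is a continuous adapted process $\sigma_t\ge0$ such that, for $n=0,1,\dots$ and $n\le t\le n+1$,
\begin{equation}\label{model}
\sigma_t^2=\sigma_n^2+(t-n)\{\omega+(\gamma-1)\sigma_n^2\}
+\beta\Big(\int_n^t\sigma_s\,dB_s\Big)^2+\alpha\int_n^t\sigma_s\,dB_s .
\end{equation}
The log price follows $dX_t=\mu\,dt+\sigma_t\,dB_t$, and $Z_n=\int_{n-1}^n\sigma_s\,dB_s$ is the centred daily return. A solution is \emph{stationary} if the sequence $(\sigma_n^2)$ is strictly stationary.
\end{definition}

Completing the square keeps the right side of (\ref{model}) nonnegative if $\sigma_0^2\ge q$ and $(2-\gamma)\alpha^2\le4\beta\omega$. This is more restrictive than (\ref{sentana}), and it is far from necessary.

\begin{proposition}\label{p:day}
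Given $\sigma_0^2=v\ge0$, equation (\ref{model}) has a solution on $[0,1]$ if and only if $v$ lies outside the set
\[
K=\Big\{v:\ \frac{\omega}{1-\gamma}<v<\frac{q-\omega}{\gamma}\Big\}.
\]
\end{proposition}

Thus small and large opening variances are both safe. The model exists for all time exactly when $K$ is empty.

\begin{theorem}\label{t:exist}
(a) For every $\cF_0$-measurable $\sigma_0^2\ge0$, the model has a pathwise unique strong solution on $[0,\infty)$ if
\begin{equation}\label{exist}
(1-\gamma)\alpha^2\le4\beta\omega .
\end{equation}

(b) If (\ref{exist}) fails, there is no solution on $[0,\infty)$, for any initial law and on any filtered probability space.

(c) Let (\ref{exist}) hold and let $\sigma_0^2>0$. If $\alpha^2\le2\omega$, then almost surely $\sigma_t^2>0$ for all $t$. If $\alpha^2>\max(2\omega,4\beta\omega)$, then $\sigma^2$ touches zero with positive probability.
\end{theorem}

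By part (c), wherever (\ref{exist}) holds and (\ref{sentana}) fails, the Feller-type inequality $\alpha^2\le2\omega$ is the exact condition for strict positivity.

\subsection{Consequences for low-frequency leverage}

The gain over (\ref{sentana}) is not due to the parametrization. Let $\rho_1=(e^\beta-1)/\beta$, $\rho_2=(e^\beta-1-\beta)/\beta^2$ and $\ell=\rho_1-(1-\gamma)\rho_2$. As in Yuan et al.\ (2021), $g_n=E[Z_n^2\mid\cF_{n-1}]$ satisfies
\[
g_{n+1}=\omega^g+\gamma g_n+\beta^gZ_n^2+\alpha^gZ_n,\qquad
(\omega^g,\beta^g,\alpha^g)=(\rho_1\omega,\ell\beta,\ell\alpha).
\]
At equality in (\ref{exist}),
\[
\frac{(\alpha^g)^2}{4\beta^g\omega^g}=\frac1{1-\gamma}-\frac{\rho_2}{\rho_1}\ge\frac1{1-\gamma}-\frac12>1 .
\]
The daily returns then obey a GQARCH recursion that is impossible with Gaussian innovations. The difference matters most when volatility is persistent, as in the scaling of Nelson (1990b).

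\begin{proposition}\label{p:limit}
Fix $w,\eta,\vartheta>0$, $a\in\mathbb R$ and $\sigma_0^2\ge0$. Put
\[
\omega=w\epsilon^2,\qquad\beta=\eta\epsilon,\qquad1-\beta-\gamma=\vartheta\epsilon^2,\qquad\alpha=a\epsilon .
\]
The model exists for all small $\epsilon>0$ if and only if $a^2<4w$. In that case, as $\epsilon\to0$, the process $\big(\epsilon\sum_{i\le t/\epsilon^2}Z_i,\ \sigma^2_{[t/\epsilon^2]}\big)$ converges weakly to the solution of
\[
d\bar X=\sqrt{\bar V}\,dW^1,\qquad
d\bar V=(w-\vartheta\bar V)\,dt+a\sqrt{\bar V}\,dW^1+\sqrt2\,\eta\bar V\,dW^2,
\]
started at $(0,\sigma_0^2)$, where $W^1$ and $W^2$ are independent Brownian motions.
\end{proposition}

The limiting correlation between price and variance is $a/\sqrt{a^2+2\eta^2\bar V}$. Constraint (\ref{sentana}) would force $\alpha=O(\epsilon^{3/2})$ and hence $a=0$. So the factor $1/(1-\gamma)$ has exactly the order needed to retain a leverage effect.

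\section{STATIONARITY OF THE GQARCH-IT\^{O} MODEL}

\subsection{Lyapunov exponent, ergodicity and tails}

\begin{assumption}\label{a}
The existence condition (\ref{exist}) holds.
\end{assumption}

The law of the standardized return $Z_n/\sigma_{n-1}$ depends on $\sigma_{n-1}$, so $(\sigma_n^2)$ is not given by a linear recursion with i.i.d.\ coefficients. At high variance levels, however, one day multiplies the variance approximately by
\[
A=\gamma+\beta U_1^2,\qquad\text{where}\quad dU_s=\sqrt{1-(1-\gamma)s+\beta U_s^2}\;dB_s,\quad U_0=0 .
\]
Define $\lambda(\beta,\gamma)=E\log A$.

\begin{theorem}\label{t:stat}
Let Assumption \ref{a} hold.

(a) A stationary solution exists if and only if $\lambda(\beta,\gamma)<0$. Its law is then unique, and the chain $(\sigma_n^2)$ is geometrically ergodic. The daily paths $(X_{n+s}-X_n,\sigma_{n+s}^2)_{0\le s\le1}$ of the stationary solution form a stationary sequence that is absolutely regular at a geometric rate.

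(b) If $\lambda(\beta,\gamma)<0$, there is a unique $\kappa=\kappa(\beta,\gamma)>0$ with $EA^\kappa=1$. For some $c\in(0,\infty)$, the stationary solution satisfies, as $x\to\infty$,
\[
P(\sigma_n^2>x)\sim c\,x^{-\kappa},\qquad
P(Z_n>x)\sim P(Z_n<-x)\sim\frac c2\,E|U_1|^{2\kappa}\,x^{-2\kappa}.
\]

(c) If $\beta+\gamma\le1$, then $\lambda(\beta,\gamma)<0$. A stationary solution has $EZ_n^2<\infty$ if and only if $\beta+\gamma<1$.
\end{theorem}

Part (a) includes the critical case $\lambda=0$. It also shows that the stationary solution satisfies the ergodicity hypothesis, Assumption 1(d), of Yuan et al.\ (2021). By part (b), $\alpha$ changes neither the tail index nor the balance between extreme gains and extreme losses.

\subsection{Shape of the stationarity region}

The next theorem does not involve $\omega$ or $\alpha$, so it also covers the model of Kim and Wang (2016).

\begin{theorem}\label{t:shape}
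(a) With $k=(1-\gamma)/\gamma$, for every $\beta>0$,
\[
\frac{\pi^2k}{6\beta}\Big(1-\frac{8(k+2)}{\beta}\Big)-4\sqrt2\,e^{-\beta/8}
\ \le\ \lambda(\beta,\gamma)-\log(4\gamma)\ \le\ \log\Big(1+\frac{\pi^2k}{6\beta}\Big).
\]

(b) There is a continuous function $\gamma_c:(0,\infty)\to(1/8,1)$ such that $\lambda(\beta,\gamma)<0$ if and only if $\gamma<\gamma_c(\beta)$. It satisfies $\gamma_c(\beta)>1-\beta$ and
\[
\gamma_c(\beta)=\frac14-\frac{\pi^2}{8\beta}+O(\beta^{-2}),\qquad\beta\to\infty .
\]

(c) The function $\gamma_c$ attains a minimum $\gamma_*\in(1/8,1/4)$, and there are three regimes.
\begin{itemize}
\item If $\gamma<\gamma_*$, then $\lambda<0$ for every $\beta$.
\item If $\gamma_*\le\gamma<1/4$, then $\lambda<0$ for all small $\beta$ and all large $\beta$, but not for all $\beta$.
\item If $\gamma\ge1/4$, then $\lambda<0$ for all small $\beta$ and $\lambda>0$ for all large $\beta$.
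\end{itemize}

(d) If $\gamma<1/4$, then as $\beta\to\infty$ the index $\kappa(\beta,\gamma)$ tends to the unique root in $(0,1/2)$ of
\[
\gamma^\kappa\,\Gamma(\tfrac12-\kappa)=\sqrt\pi\,\Gamma(1-\kappa).
\]
\end{theorem}

The constant $1/4$ arises as follows. For large $\beta$, the process $\sqrt\beta\,U$ reaches a Cauchy equilibrium within the day. The multiplier $A$ therefore does not grow with $\beta$. It converges in law to $\gamma(1+\mathsf C^2)$, where $\mathsf C$ is standard Cauchy, and $E\log(1+\mathsf C^2)=\log4$.

Theorems \ref{t:exist}--\ref{t:shape} answer the question in the title.

\begin{corollary}\label{cor}
Fix $\omega$ and $\gamma$, and let $\beta$ vary.

(a) A value $\alpha$ occurs in a stationary model with $EZ_n^2<\infty$ if and only if $\alpha^2<4\omega$.

(b) If $\gamma<1/4$, every real $\alpha$ occurs in a stationary model. If $\gamma\ge1/4$, the values that occur form a bounded set.
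\end{corollary}

Under (\ref{sentana}), the range in part (a) would shrink to $\alpha^2<4(1-\gamma)\omega$.

\section{NUMERICAL EXAMPLES}

The following values come directly from the theorems, without simulation.

The simulation design of Yuan et al.\ (2021) is $(\omega,\beta,\gamma,\alpha)=(0.2,0.3,0.4,0.1)$. This model exists and is geometrically ergodic with finite variance. With the other parameters fixed, the exact range of $\alpha$ is $\alpha^2\le0.4$.

For the more persistent values $\beta=0.09$ and $\gamma=0.9$, the discrete model needs $\alpha^2\le0.36\,\omega$. The It\^o model exists for $\alpha^2\le3.6\,\omega$, and its variance stays strictly positive for $\alpha^2\le2\omega$.

Finally, let $\gamma=0.245$. Theorem \ref{t:stat}(c) gives $\lambda<0$ for $\beta\le0.755$. The lower bound in Theorem \ref{t:shape}(a) gives $\lambda>0.01$ at $\beta=80$. The upper bound gives $\lambda<0$ again for all $\beta\ge250$. These large values of $\beta$ are far outside the finite-variance region and serve only to exhibit the return of stationarity.

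\section{CONCLUSION}

The GQARCH-It\^o model has a stationary solution exactly when $(1-\gamma)\alpha^2\le4\beta\omega$ and $\gamma<\gamma_c(\beta)$. The first condition allows a leverage effect that the discrete GQARCH model loses at high persistence. The second describes a region that is unbounded and not monotone in $\beta$.

Two questions are left open. We have not proved that $\gamma_c$ has a single local minimum, so the middle regime of Theorem \ref{t:shape}(c) is known to have at least two transitions, not exactly two. Also, outside Sentana's region the recursion for $g_n$ can become negative when it is run with a wrong parameter value. Quasi-likelihood estimation there needs a separate analysis.

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Alili, L., Dufresne, D. and Yor, M. (1997). Sur l'identit\'e de Bougerol pour les fonctionnelles exponentielles du mouvement brownien avec drift. In \emph{Exponential Functionals and Principal Values Related to Brownian Motion}, Bibl. Rev. Mat. Iberoamericana.
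\item Borkovec, M. and Kl\"uppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. \emph{Ann. Appl. Probab.} 11.
\item Bougerol, P. (1983). Exemples de th\'eor\`emes locaux sur les groupes r\'esolubles. \emph{Ann. Inst. H. Poincar\'e B} 19.
\item Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory Probab. Appl.} 10.
\item Conley, T., Hansen, L., Luttmer, E. and Scheinkman, J. (1997). Short-term interest rates as subordinated diffusions. \emph{Rev. Financial Studies} 10.
\item Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuarial J.}
\item Frederiksen, J. F. and Vilandt, F. (2026). Two-slope A-GARCH: quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.
\item Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.
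\item Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1.
\item Guyon, J., Jeannin, T. and Jourdain, B. (2026). Positivity and boundedness of solutions to the Guyon-Lekeufack volatility model with general kernels. arXiv:2611.19604.
\item Guyon, J. and Lekeufack, J. (2023). Volatility is (mostly) path-dependent. \emph{Quant. Finance} 23.
\item Kim, D. and Shin, M. (2022). Volatility models for stylized facts of high-frequency financial data. arXiv:2205.15808.
\item Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{J. Econometrics} 194.
\item Meyn, S. and Tweedie, R. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press.
\item Mikosch, T. and St\u aric\u a, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Ann. Statist.} 28.
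\item Nelson, D. B. (1990a). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6.
\item Nelson, D. B. (1990b). ARCH models as diffusion approximations. \emph{J. Econometrics} 45.
\item Nutz, M. and Riveros Valdevenito, A. (2023). On the Guyon-Lekeufack volatility model. arXiv:2307.01319.
\item Sentana, E. (1995). Quadratic ARCH models. \emph{Rev. Econom. Studies} 62.
\item Stroock, D. W. and Varadhan, S. R. S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.
\item Yuan, H., Zhou, Y., Xu, L., Sun, Y. and Cui, X. (2021). A new volatility model: GQARCH-It\^o model. arXiv:2101.05644.
\item Yuan, H., Zhou, Y., Zhang, Z. and Cui, X. (2019). Forecasting security's volatility using low-frequency historical data, high-frequency historical data and option-implied volatility. arXiv:1907.02666.
\end{list}}

\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

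\subsection*{A1. Proof of Proposition \ref{p:day}}

For $v\ge0$, put $b=\omega-(1-\gamma)v$ and $Q(s,z)=v+sb+\beta z^2+\alpha z$. On $[0,1]$, consider the truncated equation
\begin{equation}\label{trunc}
d\zeta_s=\sqrt{Q(s,\zeta_s)^+}\,dB_s,\qquad\zeta_0=0,\qquad V_s=Q(s,\zeta_s).
\end{equation}
Its coefficient is continuous, has linear growth, and is locally $1/2$-H\"older in $z$ uniformly in $s$. By the Yamada--Watanabe theorem, it has a pathwise unique strong solution. All moments of $\sup_s|\zeta_s|$ are finite, locally uniformly in $v$.

Any solution of (\ref{model}) solves (\ref{trunc}) on each day, with $v$ equal to the opening variance. Hence the model has a solution on a day exactly when $V\ge0$ a.s., and this solution is unique. It\^o's formula gives
\begin{equation}\label{ito}
dV_s=(b+\beta V_s^+)\,ds+(2\beta\zeta_s+\alpha)\sqrt{V_s^+}\,dB_s .
\end{equation}
If $V\ge0$, it follows that
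\begin{equation}\label{mean}
E[V_s\mid\cF_t]=e^{\beta(s-t)}V_t+b\,\frac{e^{\beta(s-t)}-1}{\beta},\qquad t\le s\le1 .
\end{equation}

\begin{lemma}\label{l:support}
Let $v>0$ and $0<t\le1$. The law of $V_t$ charges every Borel subset of $\big((v+tb-q)^+,\infty\big)$ of positive Lebesgue measure.
\end{lemma}

\begin{proof}
We have $Q(s,0)=(1-s)v+s(\omega+\gamma v)>0$. Let $J_0$ be the component of $\{z:Q(t,z)>0\}$ containing $0$. Let $J\ni0$ be a bounded open interval with $\bar J\subset J_0$. For small $\delta$, the function $Q$ is positive on the two closed rectangles
\[
[0,t-\delta]\times[-\delta,\delta]\qquad\text{and}\qquad[t-\delta,t]\times\bar J .
\]
On each of them the generator is smooth and uniformly parabolic. So the diffusion killed at the sides has a strictly positive transition density, namely the Dirichlet Green function (Friedman, 1964, Chapters 2 and 3).

By the Markov property, the law of $\zeta_t$ charges every subset of $J$, and hence of $J_0$, of positive measure. The quadratic $Q(t,\cdot)$ sends null sets to null sets, and the image of $J_0$ contains the stated half-line.
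\end{proof}

\begin{proof}[Proof of Proposition \ref{p:day}]
First let $v\le\omega/(1-\gamma)$, so that $b\ge0$. Suppose that $V_t<0$, and let $r$ be the last zero of $V$ before $t$. The quadratic variation of $\zeta$ is constant on $[r,t]$. A continuous local martingale a.s.\ has the same intervals of constancy as its quadratic variation. Thus $\zeta_t=\zeta_r$ and $V_t=b(t-r)\ge0$, a contradiction.

Next let $b<0$ and $v\ge(q-\omega)/\gamma$. Then $Q\ge v+b-q=\omega+\gamma v-q\ge0$.

Finally let $v\in K$. Then $b<0$, and $v+tb<q$ for some $t\in(0,1)$. By Lemma \ref{l:support}, $P(0<V_t<\delta)>0$ for every $\delta>0$. If $V\ge0$ a.s., then (\ref{mean}) gives $E[V_1\mid\cF_t]<0$ on this event for small $\delta$, which is impossible.
\end{proof}

\subsection*{A2. Proof of Theorem \ref{t:exist}}

\begin{proof}
(a) Condition (\ref{exist}) says that $K$ is empty. Apply Proposition \ref{p:day} day by day.

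(b) We first show that if $q>\omega$ and a solution exists, then
\begin{equation}\label{small}
P(0<\sigma_n^2<\delta\text{ for some }n)>0\qquad\text{for every }\delta>0 .
\end{equation}
The sequence $(\sigma_n^2)$ is a Markov chain whose transition law from $v$ is the law of $V_1$. By (\ref{mean}), it leaves $0$ with positive probability. For $v>0$ we have $(\omega+\gamma v-q)^+\le\gamma v$. So by Lemma \ref{l:support}, the chain moves from $v$ into $(\gamma v,(1+\gamma)v/2)$ with positive probability. Iterating gives (\ref{small}).

If (\ref{exist}) fails, then $q>\omega$ and $K$ is a nonempty open interval. For small $v>0$ we have $(\omega+\gamma v-q)^+=0$, so the next step enters $K$ with positive probability. This contradicts Proposition \ref{p:day}.

(c) Let $\alpha^2\le2\omega$. It is enough to consider one day with $v>0$. If $v>q$, then $\omega+\gamma v>q$ by (\ref{exist}), so $Q>0$ everywhere.

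Let $v\le q$, and put $d_s=q-v-sb$. Since $(2\beta\zeta_s+\alpha)^2=4\beta(V_s+d_s)$, before the first zero of $V$ we have
\[
d\log V_s=\Big(\frac{b-2\beta d_s}{V_s}-\beta\Big)ds+dM_s
\]
for a continuous local martingale $M$. Here $b\ge0$, so $d_s\le d_0$. The quantity $b-2\beta d_0$ is affine in $v$. It equals $\omega-\alpha^2/2\ge0$ at $v=0$ and $\omega-(1-\gamma)q\ge0$ at $v=q$. Therefore $\log V_s\ge\log v-\beta s+M_s$. A continuous local martingale is a time-changed Brownian motion and cannot tend to $-\infty$. So $V$ has no zero.

Now let $\alpha^2>\max(2\omega,4\beta\omega)$. By (\ref{small}), it is enough to consider one day with $v>0$ so small that $0<b<2\beta d_0$. Choose $p\in(0,1)$, $t\in(0,1/2)$ and $c_0>0$ with $2(1-p)\beta d_s-b\ge c_0$ on $[0,2t]$.

Suppose that $V$ a.s.\ has no zero. By (\ref{ito}), the drift of the nonnegative process $e^{-\beta s}V_s^p$ on $[0,2t]$ is at most $-pc_0e^{-\beta}V_s^{p-1}$. Localization, Fatou's lemma and Jensen's inequality give
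\[
V_t^p\ \ge\ pc_0e^{-\beta}\int_t^{2t}\big(E[V_s\mid\cF_t]\big)^{p-1}ds .
\]
By (\ref{mean}), the right side is bounded away from zero on $\{V_t\le1\}$. But $d_t>0$, so Lemma \ref{l:support} shows that $V_t$ is arbitrarily small with positive probability. This is a contradiction.
\end{proof}

\subsection*{A3. Proof of Proposition \ref{p:limit}}

\begin{proof}
Condition (\ref{exist}) becomes $a^2(1+\vartheta\epsilon/\eta)\le4w$, which proves the first claim.

The following estimates are uniform over bounded sets of $v$. For every $p\ge2$ we have $\sup_s\|V_s-v\|_{L_p}=O(\epsilon)$. Since $(\sqrt{V_s}-\sqrt v)^2\le|V_s-v|$, the Burkholder--Davis--Gundy inequality gives $\|\zeta_1-\sqrt vB_1\|_{L_p}\to0$. Also,
\[
V_1-v=\epsilon\{\eta(\zeta_1^2-v)+a\zeta_1\}+\epsilon^2(w-\vartheta v).
\]
Consider the one-step increment $(\epsilon\zeta_1,V_1-v)$. By (\ref{mean}), its mean is $(0,\rho_1\epsilon^2(w-\vartheta v))$, and $\rho_1\to1$. Its fourth moments are $O(\epsilon^4)$. Its second-moment matrix, divided by $\epsilon^2$, tends to
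\[
\begin{pmatrix}v&av\\ av&a^2v+2\eta^2v^2\end{pmatrix}.
\]
Extend the chain to $v<0$ by the deterministic increment $(0,\epsilon^2(w-\vartheta v))$, and use $v^+$ in the limiting diffusion coefficients. The limiting equation is well posed by the Yamada--Watanabe theorem. The diffusion approximation theorem for Markov chains (Stroock and Varadhan, 1979, Theorem 11.2.3) now applies.
\end{proof}

\subsection*{A4. Proof of Theorem \ref{t:stat}}

We need three lemmas. Let $W$ be a Brownian motion, let $\cE_u=e^{W_u-u/2}$, and let $N$ be standard normal and independent of $W$. The first lemma is a version of Bougerol's identity, proved by the method of Alili, Dufresne and Yor (1997).

\begin{lemma}\label{l:boug}
Let $c(\cdot)$ be positive and continuous, and let $dY_t=\sqrt{c(t)+Y_t^2}\,dB_t$ with $Y_0=y$. For each fixed $t$,
\begin{equation}\label{boug}
Y_t\overset d=y\,\cE_t+N\Big(\int_0^tc(t-u)\,\cE_u^2\,du\Big)^{1/2}.
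\end{equation}
In particular,
\begin{equation}\label{rep}
A\overset d=\gamma+N^2\int_0^\beta\Big\{\gamma+(1-\gamma)\frac u\beta\Big\}\cE_u^2\,du .
\end{equation}
\end{lemma}

\begin{proof}
Take independent Brownian motions $W^1$ and $W^2$. The linear equation $d\tilde Y=\tilde Y\,dW^1+\sqrt{c(t)}\,dW^2$ has the same generator as $Y$, so its solution has the same law. With $G_t=e^{W^1_t-t/2}$, this solution is
\[
\tilde Y_t=yG_t+G_t\int_0^tG_s^{-1}\sqrt{c(s)}\,dW_s^2 .
\]
Condition on $W^1$ and put $W_u=W^1_t-W^1_{t-u}$ to get (\ref{boug}). For (\ref{rep}), apply this at time $\beta$ to $Y_t=\sqrt\beta\,U_{t/\beta}$, for which $c(t)=1-(1-\gamma)t/\beta$.
\end{proof}

Thus $A\ge\gamma$ has a density, is unbounded, and has all moments. Since $E\cE_u^2=e^u$,
\begin{equation}\label{EA}
EA=1+\rho_1(\beta+\gamma-1).
\end{equation}
From now on, $\zeta$ and $U$ are driven by the same $B$, and $C$ denotes constants that do not depend on $v$.

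\begin{lemma}\label{l:couple}
For every $p\ge1$, $\sup_{v\ge0}\|\zeta_1-\sqrt v\,U_1\|_{L_p}<\infty$. For large $v$ we have $V_1\ge\gamma v/2$. For every real $r$, as $v\to\infty$,
\[
E\big|(V_1/v)^r-A^r\big|+E\big|\log(V_1/v)-\log A\big|=O(v^{-1/2}).
\]
\end{lemma}

\begin{proof}
Bounded sets of $v$ are covered by the moment bound after (\ref{trunc}). For $v\ge\max(1,2q/\gamma)$, put $Y_s=\{\zeta_s+\alpha/(2\beta)\}/\sqrt v$. Then
\[
V_s/v=c_v(s)+\beta Y_s^2,\qquad c_v(s)=1-(1-\gamma)s+\frac{s\omega-q}v\ge\frac\gamma2 ,
\]
and $dY_s=\sqrt{c_v(s)+\beta Y_s^2}\,dB_s$ with $|Y_0|\le Cv^{-1/2}$. We have
\[
\big|\sqrt{c+\beta y^2}-\sqrt{c'+\beta y'^2}\big|\le|\sqrt c-\sqrt{c'}|+\sqrt\beta\,|y-y'| .
\]
The Burkholder--Davis--Gundy and Gronwall inequalities therefore give $\|Y_1-U_1\|_{L_p}\le Cv^{-1/2}$ for every $p$. This proves the first claim, and also $\|V_1/v-A\|_{L_p}\le Cv^{-1/2}$. Both $V_1/v$ and $A$ are at least $\gamma/2$ and have bounded moments of all orders. The last claim follows from the mean value theorem and the Cauchy--Schwarz inequality.
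\end{proof}

\begin{lemma}\label{l:chain}
Let $v_1=1+\omega/(1-\gamma)$. Under Assumption \ref{a}, the chain $(\sigma_n^2)$ on $[0,\infty)$ is irreducible with respect to Lebesgue measure on $(v_1,\infty)$. It is aperiodic, and compact sets are small.
\end{lemma}

\begin{proof}
The chain leaves $0$ with positive probability. By Lemma \ref{l:support}, from $v>0$ it charges every subset of $(\omega+\gamma v,\infty)$ of positive measure. It can therefore follow the iterates of $v\mapsto\omega+\gamma v$ closely enough to reach $(0,v_1)$. From there it charges every subset of $(v_1,\infty)$ of positive measure. This proves irreducibility.

If a cyclic class contains a positive point, the next class contains almost every large number. Then so does every class, and the period is one.

The coefficient in (\ref{trunc}) is jointly continuous in $(v,s,z)$, and uniqueness holds. So the law of $V_1$ is weakly continuous in $v$ (Stroock and Varadhan, 1979, Theorem 11.1.4). For an aperiodic Feller chain with an irreducibility measure whose support has nonempty interior, compact sets are small (Meyn and Tweedie, 2009, Proposition 6.2.8 and Theorem 5.5.7).
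\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
Write $\cP G(v)=E\,G(V_1)$.

(a) Let $\lambda<0$. The function $p\mapsto EA^p$ is strictly convex, equals $1$ at $p=0$ with slope $\lambda$, and tends to infinity. So $\kappa$ exists and is unique, and $EA^p<1$ for $0<p<\kappa$. For such $p$ and $G(v)=1+v^p$, Lemma \ref{l:couple} gives
\[
\cP G\le(1-\delta)G+C\mathbf 1_{[0,R]}
\]
for some $\delta>0$ and $R<\infty$. By Lemma \ref{l:chain} and the geometric ergodic theorem (Meyn and Tweedie, 2009, Theorem 15.0.1), there is a unique invariant law $\Pi$. Moreover, $\Pi(G)<\infty$ and $\|\cP^n(v,\cdot)-\Pi\|_{TV}\le CG(v)e^{-\delta'n}$ for some $\delta'>0$. Integrating against $\Pi$ gives geometric absolute regularity. This passes to the daily paths, because the paths after time $n$ depend on $\cF_n$ only through $\sigma_n^2$.

Let $\lambda\ge0$, and take $G(v)=\log v+v^{-1/4}$. On $[1,\infty)$ we have $0<G'(v)\le1/v$. By Lemma \ref{l:couple},
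\[
\cP G(v)-G(v)=\lambda+(EA^{-1/4}-1)v^{-1/4}+O(v^{-1/2}).
\]
If $\lambda=0$, then $EA^{-1/4}>1$ by Jensen's inequality. In either case, there is $R\ge1$ such that $\cP G(v)>G(v)$ and $V_1\ge1$ for all $v\ge R$. Put $H(v)=G(v\vee R)$. Then
\begin{equation}\label{sub}
\cP H\ge H\ \text{ on }[0,\infty),\qquad\cP H>H\ \text{ on }[R,\infty).
\end{equation}
Lemma \ref{l:couple} also gives $\sup_vE|H(V_1)-H(v)|<\infty$.

Suppose that $\Pi$ is an invariant law, and let $\sigma_0^2\sim\Pi$. For every $j$, the variable $H(\sigma_1^2)\wedge j-H(\sigma_0^2)\wedge j$ has mean zero and is dominated by $|H(\sigma_1^2)-H(\sigma_0^2)|$. Letting $j\to\infty$ gives $\Pi(\cP H-H)=0$. This contradicts (\ref{sub}), because $\Pi[R,\infty)>0$ by irreducibility.

(b) We use the implicit renewal theorem of Goldie (1991, Theorem 2.3 and Lemma 9.4) in the following form. Let $S,S'\ge0$ have the same law. Let $A>0$ be independent of $S$, with $\log A$ nonarithmetic, $EA^\kappa=1$ and $EA^\kappa\log^+A<\infty$. If $E|S'^\kappa-(AS)^\kappa|<\infty$, then
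\begin{equation}\label{goldie}
x^\kappa P(S>x)\longrightarrow c=\frac{E[S'^\kappa-(AS)^\kappa]}{\kappa\,E[A^\kappa\log A]} .
\end{equation}
Take $S=\sigma_0^2\sim\Pi$ and $S'=\sigma_1^2$. Lemma \ref{l:couple} gives $E|V_1^\kappa-(Av)^\kappa|\le C(1+v)^{\kappa-1/2}$. This is $\Pi$-integrable, since by (a) $\Pi$ has all moments of positive order below $\kappa$.

To see that $c>0$, choose $r$ with $(\kappa-1/2)^+<r<\kappa$, and now take $G(v)=v^\kappa-v^r$. This function increases on $[1,\infty)$, and
\[
\cP G(v)-G(v)=(1-EA^r)v^r+O(v^{\kappa-1/2})>0
\]
for large $v$. So $H(v)=G(v\vee R)$ again satisfies (\ref{sub}) for large $R$. The function $v^\kappa-H(v)$ is $\Pi$-integrable. By invariance, the numerator in (\ref{goldie}) is therefore
\[
\int(EV_1^\kappa-v^\kappa)\,\Pi(dv)=\Pi(\cP H-H)>0 .
\]

The variable $U_1$ is symmetric, is independent of $\sigma_0$, and has all moments. Breiman's (1965) lemma gives $P(\pm\sigma_0U_1>x)\sim\frac12E|U_1|^{2\kappa}P(\sigma_0>x)$. By Lemma \ref{l:couple}, $Z_1-\sigma_0U_1$ has all moments, so $Z_1$ has the same tails as $\sigma_0U_1$.

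(c) Use (\ref{EA}) and $\lambda<\log EA$. By (b), $EZ_n^2<\infty$ if and only if $\kappa>1$, that is, if and only if $EA<1$.
\end{proof}

\subsection*{A5. Proof of Theorem \ref{t:shape} and Corollary \ref{cor}}

Dufresne's (1990) identity states that, for $m>0$,
\begin{equation}\label{duf}
\int_0^\infty e^{2(W_u-mu)}\,du\overset d=\frac1{2\Gamma_m},
\end{equation}
where $\Gamma_m$ is a standard gamma variable with shape $m$. Put $I_u=\int_0^u\cE_s^2\,ds$ and $I=I_\infty$. Taking $m=1/2$ shows that $N\sqrt I$ has the Cauchy law $\chi(dy)=dy/\{\pi(1+y^2)\}$. Hence
\begin{equation}\label{mgf}
E(1+N^2I)^p=\frac{\Gamma(\frac12-p)}{\sqrt\pi\,\Gamma(1-p)},\qquad p<\tfrac12 .
\end{equation}
Differentiating at $p=0$ shows that $f(y)=\log(1+y^2)$ has mean $\log4$ and variance $\pi^2/3$ under $\chi$.

For each $u$ we can write $I=I_u+\cE_u^2I'$, where $I'$ is a copy of $I$ independent of $(W_s)_{s\le u}$. Since $\int|y|^{1/2}\chi(dy)=\sqrt2$, the variable $S_u=N^2(I-I_u)$ satisfies
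\begin{equation}\label{quarter}
ES_u^{1/4}=\sqrt2\,e^{-u/8}.
\end{equation}

Define a random probability measure on $[0,\infty)$ by
\[
\Lambda(du)=\frac{\delta_0(du)+N^2\cE_u^2\,du}{1+N^2I}.
\]
By (\ref{mgf}) with $p=-1$, its mean is $\frac12\delta_0(du)+\frac12\psi(u)\,du$, where
\[
\psi(u)=E\Big[\frac{2N^2\cE_u^2}{1+N^2I}\Big]
\]
is a probability density. The next lemma shows that $\psi$ is a mixture of exponential densities.

\begin{lemma}\label{l:kernel}
There is a probability measure $\nu$ on $[1/8,\infty)$ such that $\psi(u)=\int re^{-ru}\,\nu(dr)$. Moreover,
\[
\int_0^\infty u\,\psi(u)\,du=\frac{\pi^2}3,\qquad\int_0^\infty u^2\psi(u)\,du\le\frac{16\pi^2}3 .
\]
\end{lemma}

\begin{proof}
Let $(T_u)$ be the semigroup of $dY=\sqrt{1+Y^2}\,dB$, with generator $L=\frac12(1+y^2)\partial_y^2$. The speed measure of this diffusion is proportional to $\chi$, so $T_u$ is self-adjoint on $L^2(\chi)$. Put
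\[
h(y)=Lf(y)=\frac{1-y^2}{1+y^2},\qquad\text{so that}\quad\frac2{1+y^2}=1+h(y),\quad\chi(h)=0 .
\]
We compute $\int(T_uf)''\,d\chi$ in two ways.

By (\ref{boug}), $T_uf(y)=Ef(y\cE_u+N\sqrt{I_u})$. Since $f'$ and $f''$ are bounded, $T_uf$ has bounded continuous first and second derivatives, and
\[
(T_uf)''(y)=E\big[\cE_u^2f''(y\cE_u+N\sqrt{I_u})\big].
\]
To integrate against $\chi$, substitute $y=N'\sqrt{I'}$, where $N'$ is a further independent standard normal variable. Given $W$, the argument of $f''$ is then centred normal with variance $I_u+\cE_u^2I'=I$. Gaussian integration by parts gives
\[
\int(T_uf)''\,d\chi=E\big[\cE_u^2f''(N\sqrt I)\big]=E\Big[\cE_u^2\,\frac{Nf'(N\sqrt I)}{\sqrt I}\Big]=\psi(u).
\]

On the other hand, $LT_uf=T_uh$, because by It\^o's formula both sides equal the right derivative of $T_uf$ in $u$. So $(T_uf)''=(1+h)T_uh$. Since $\chi(T_uh)=0$, we obtain
\[
\psi(u)=\langle h,T_uh\rangle_{L^2(\chi)} .
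\]

The identity $T_uf-f=\int_0^uT_sh\,ds$ shows that $f$ belongs to the $L^2(\chi)$ domain of $L$. Let $\tau$ be the spectral measure of $-L$ associated with $f-\log4$. Its total mass is $\pi^2/3$. By (\ref{boug}), $T_ug\to\chi(g)$ for bounded continuous $g$, and hence in $L^2(\chi)$ for every $g\in L^2(\chi)$. Thus $\tau\{0\}=0$.

The spectral theorem gives $\psi(u)=\int r^2e^{-ru}\,\tau(dr)$. Put $\nu(dr)=r\,\tau(dr)$. This is a probability measure because $\int\psi=1$, and
\[
\int u\,\psi(u)\,du=\int r^{-1}\nu(dr)=\frac{\pi^2}3 .
\]
By (\ref{quarter}),
\[
\int e^{-ru}\,\nu(dr)=\int_u^\infty\psi\le2E\min(1,S_u)\le2\sqrt2\,e^{-u/8}
\]
for all $u$, so $\nu[0,1/8)=0$. Finally, $\int u^2\psi=2\int r^{-2}\,d\nu\le16\int r^{-1}\,d\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:shape}]
By (\ref{rep}), $A$ has the law of $\gamma(1+N^2I)\int_{[0,\beta]}(1+ku/\beta)\,\Lambda(du)$. Therefore
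\begin{equation}\label{key}
\lambda(\beta,\gamma)=\log(4\gamma)+E\log\int_{[0,\beta]}\Big(1+\frac{ku}\beta\Big)\Lambda(du).
\end{equation}

(a) Jensen's inequality for the expectation in (\ref{key}) gives
\begin{equation}\label{upper}
e^{\lambda(\beta,\gamma)}\le2\gamma\Big\{1+\int_0^\beta\Big(1+\frac{ku}\beta\Big)\psi(u)\,du\Big\}.
\end{equation}
Extending the integral to infinity and using Lemma \ref{l:kernel} proves the upper bound.

For the lower bound, apply Jensen's inequality to $\Lambda$ conditioned on $[0,\beta]$. Since $\Lambda[0,\beta]\le1$, this gives
\[
\log\int_{[0,\beta]}\Big(1+\frac{ku}\beta\Big)\Lambda(du)\ \ge\ \log\Lambda[0,\beta]+\int_{[0,\beta]}\log\Big(1+\frac{ku}\beta\Big)\Lambda(du).
\]
For the first term, $-\log\Lambda[0,\beta]\le\log(1+S_\beta)\le4S_\beta^{1/4}$. For the second, we have for all $u\ge0$
\[
\mathbf 1_{\{u\le\beta\}}\log\Big(1+\frac{ku}\beta\Big)\ge\frac{ku}\beta-\Big(k+\frac{k^2}2\Big)\frac{u^2}{\beta^2}.
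\]
Take expectations, and use (\ref{quarter}) and Lemma \ref{l:kernel}.

(b) We first prove that $\lambda(\beta,1/8)<0$ for every $\beta$. Here $k=7$. By (\ref{upper}) and Lemma \ref{l:kernel},
\[
e^{\lambda(\beta,1/8)}\le\frac14\Big\{1+\int\phi(r\beta)\,\nu(dr)\Big\},
\]
where
\[
\phi(x)=\int_0^1(1+7s)\,xe^{-xs}\,ds=1-8e^{-x}+\frac{7(1-e^{-x})}x .
\]
It is enough to show that $\phi(x)<3$ for all $x>0$. This is equivalent to
\[
F(x):=(2x-7)e^x+8x+7>0 .
\]
Since $F''(x)=(2x-3)e^x$, the function $F$ is convex on $[3/2,\infty)$ and lies above its tangent at $2$ there. We have $F(2)=23-3e^2>0.8$ and $0<F'(2)=8-e^2<1$. So $F>0.3$ on $[3/2,\infty)$. On $[0,3/2]$ the function $F$ is concave, with $F(0)=0$ and $F(3/2)>0$. Hence $F>0$ on $(0,\infty)$.

Use (\ref{rep}) to define $\lambda$ also at $\gamma=1$. By (\ref{rep}) and dominated convergence, $\lambda$ is jointly continuous. It is strictly increasing in $\gamma$, and $\lambda(\beta,1)>0$. So it has a unique zero $\gamma_c(\beta)\in(1/8,1)$, which is continuous in $\beta$. Equation (\ref{EA}) and $\lambda<\log EA$ give $\gamma_c(\beta)>1-\beta$.

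On the critical curve $k<7$, so part (a) yields
\[
\log(4\gamma_c)=-\frac{\pi^2(1-\gamma_c)}{6\gamma_c\beta}+O(\beta^{-2}).
\]
This gives first $\gamma_c=1/4+O(\beta^{-1})$, and then the stated expansion.

(c) By (b), $\gamma_c$ is continuous, exceeds $1/8$, tends to $1$ as $\beta\to0$, and tends to $1/4$ from below as $\beta\to\infty$. So it attains its minimum, which lies in $(1/8,1/4)$. The three regimes follow.

(d) Fix $p\in(0,1/2)$ and $\delta\in(0,1-2p)$. For $\beta\ge1/\delta$, the right side of (\ref{rep}) is at most $1+N^2\int_0^\infty e^{\delta u}\cE_u^2\,du$. This has a finite $p$th moment, by (\ref{duf}) with $m=(1-\delta)/2$. Dominated convergence and (\ref{mgf}) give
\[
\lim_{\beta\to\infty}EA^p=\Phi(p):=\frac{\gamma^p\,\Gamma(\frac12-p)}{\sqrt\pi\,\Gamma(1-p)} .
\]
The function $\Phi$ is strictly convex, with $\Phi(0)=1$ and $\Phi'(0)=\log(4\gamma)<0$, and it tends to infinity as $p\uparrow1/2$. Thus $\Phi-1$ has exactly one zero in $(0,1/2)$ and changes sign there. Evaluating the limit on each side of this zero shows that $\kappa(\beta,\gamma)$ converges to it.
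\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{t:exist}, the model exists if and only if $\beta\ge(1-\gamma)\alpha^2/(4\omega)$. This is compatible with $0<\beta<1-\gamma$ exactly when $\alpha^2<4\omega$, so (a) follows from Theorem \ref{t:stat}. By Theorem \ref{t:shape}(c), the set $\{\beta:\lambda(\beta,\gamma)<0\}$ contains all large $\beta$ if $\gamma<1/4$ and is bounded otherwise. This proves (b).
\end{proof}

\end{document}
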